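# How many sets does multi-way matching need? The low-degree threshold for Gaussian descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching $m$ sets of $n$ objects jointly can succeed when no two of them can be matched on their own. We ask how large $m$ must be when each object carries a noisy Gaussian descriptor of dimension $d$, where $d$ lies between a large power of $\log n$ and $n$. Let $\eta$ be the noise level of the pairwise similarities, with $d^{\varepsilon}\le\eta\le d^{1/2-\varepsilon}$. We show that the answer is governed by
$$R=\frac1n\max_{j\ge1}\ \min\{d^{j/2},\,m\eta^{-j}\}.$$
If $R\ge n^{\varepsilon}$ and $m$ is polynomial in $n$, a polynomial-time algorithm based on a low-degree polynomial recovers every matching with high probability. If $R\le n^{-\varepsilon}$, polynomials of degree up to $d^{\varepsilon/50}$ estimate a match essentially no better than a constant does. For $d=n^\delta$ with $2/\delta$ not an integer, the threshold is thus $m=n^{1+o(1)}\eta^{\lceil 2/\delta\rceil}$, polynomially larger than the spectral prediction $n\eta^2$.

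## 1 Introduction

Multi-way matching asks for the correspondence between $m$ sets of $n$ objects, such as the landmarks in $m$ images of one scene. Pachauri, Kondor and Singh [1] proposed to assemble all pairwise similarities into one matrix and round its leading eigenvectors. For independent Gaussian errors of variance $\eta^2$, they located the spectral transition at $m=n\eta^2$. A precise theory for independent errors has followed [2, 3].

In applications, however, similarities are computed from descriptors, and the noise in one descriptor enters every comparison that uses it. A standard model for this gives each set a noisy copy of a Gaussian point cloud [4, 5]. If $d<n$, the matrix of inner products does not even have $n$ non-zero eigenvalues. It is then unclear how many sets an efficient algorithm needs to make up for a given amount of noise.

The closest earlier results come from clustering, and we state them in our notation, up to logarithmic factors. With unlimited computation, about $\eta^2$ sets suffice [6]. Even, Giraud and Verzelen [7, 8] proved low-degree lower bounds for clustering and for multiple feature matching that reach $m\approx n\eta^2$. Carpentier and Verzelen [9] went beyond the spectral bound when $d\ge n$. For orthogonal centers with random signs and $d=n$, they found the threshold $m\approx n\eta^4$. When $d<n$, the algorithm of Liu and Li [10] applies once $m$ exceeds a large unspecified polynomial. To our knowledge, the right exponent in this regime was not known. We determine it for Gaussian centers, with an algorithm and a matching low-degree lower bound.

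The scale $n\approx d^{k/2}$ is familiar from the decomposition of random order-$k$ tensors [11], where Wein [12] proved a low-degree lower bound for a single tensor. Here the estimator sees the raw data, and hence moments of all orders from every set. Our algorithm builds on tensor networks [13], on the Hermite multigraph statistics of [9], and on the idea of fastening a motif to two query points [14]. Our lower bound uses the framework of Schramm and Wein [15] and a dual certificate in the spirit of [12, 16]. The main new step is to build that certificate from the *other landmarks*, by inverting a power series whose coefficients do not depend on $d$.

## 2 Synchronizing descriptors

Let the landmarks $x_1,\dots,x_n$ and the noise vectors $z^i_\ell$ be independent $N(0,I_d)$ vectors. Let $\sigma_1,\dots,\sigma_m\in\mathbb S_n$ be independent uniform permutations. Set $i$ consists of the descriptors
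$$y^i_{\sigma_i(\ell)}=\sqrt\rho\,x_\ell+\sqrt{1-\rho}\,z^i_\ell,\qquad \ell=1,\dots,n,\tag{1}$$
where $\rho$ is known. The task is to recover the matchings $\tau_{i'i}=\sigma_{i'}\sigma_i^{-1}$.

The similarity $\langle y^i_p,y^{i'}_{p'}\rangle/(\rho d)$ has mean $1$ for a true match. For a false one it has mean $0$ and standard deviation
$$\eta=\frac1{\rho\sqrt d}.$$
Throughout, $\varepsilon\in(0,1/4)$ is fixed, $n\to\infty$, and
$$(\log n)^{C}\le d\le n,\qquad d^\varepsilon\le\eta\le d^{1/2-\varepsilon},\qquad 2\le m\le n^{1/\varepsilon},\tag{2}$$
where $C=C(\varepsilon)$ is a sufficiently large constant. The lower bound on $\eta$ says that individual similarities are dominated by noise. The upper bound says that $\rho d\ge d^\varepsilon$, so a descriptor could be identified if the landmarks were known.

Define
$$R=\frac1n\max_{j\ge1}\ \min\{d^{j/2},\,m\eta^{-j}\},\tag{3}$$
where $j$ ranges over the integers. Let $\xi$ be the indicator that $y^1_1$ and $y^2_1$ describe the same landmark. The best constant estimate of $\xi$ has mean squared error $1/n-1/n^2$.

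**Theorem 1.** *Assume (2) and $R\ge n^\varepsilon$. Then Algorithm 1 uses $n^{O_\varepsilon(1)}$ arithmetic operations and recovers all the $\tau_{i'i}$ with probability $1-n^{-\omega(1)}$. Its score $\Psi$ for the pair $(y^1_1,y^2_1)$ is a polynomial of degree $O_\varepsilon(\log n/\log d)$, and $\mathbb E(\Psi-\xi)^2=o(1/n)$.*

**Theorem 2.** *Assume (2) and $R\le n^{-\varepsilon}$. Then every polynomial $f$ in the descriptors of degree at most $d^{\varepsilon/50}$ satisfies*
$$\mathbb E(f-\xi)^2\ge\frac1n-\frac{1+O(d^{-\varepsilon/6})}{n^2}.$$

**Corollary 1.** *Let $\eta=d^{a}$ and $m=n^{\gamma+o(1)}$, with $a\in(0,1/2)$ and $\gamma>0$ fixed. The conclusion of Theorem 1 holds for $\gamma>\gamma^*$, and that of Theorem 2 holds, with some $\varepsilon>0$, for $\gamma<\gamma^*$, in each of the following cases.*

1. *If $d=n^{\delta+o(1)}$ with $0<\delta<1$ and $2/\delta\notin\mathbb Z$, then $\gamma^*=1+a\delta\lceil2/\delta\rceil$.*
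2. *If $d=n^{o(1)}$ grows faster than every power of $\log n$, then $\gamma^*=1+2a$.*

**Proof.** In the first case, the terms of (3) with $j<2/\delta$ are polynomially small. For $j>2/\delta$, the quantity $d^{j/2}/n$ is polynomially large, and $m\eta^{-j}$ is largest at $j=\lceil2/\delta\rceil$. In the second case write $d^{j/2}=n^x$. Then $x$ ranges over a grid of mesh $o(1)$, so $\log_nR=\gamma/(1+2a)-1+o(1)$. ∎

### 2.1 Hermite tensors and pairings

The Hermite tensors $H_j(y)$ are the symmetric tensors defined by
$$e^{\langle s,y\rangle-|s|^2/2}=\sum_{j\ge0}\frac{\langle s^{\otimes j},H_j(y)\rangle}{j!}.$$
We call the $j$ indices of $H_j$ its *legs*, and use three standard facts [18, 19].

**(H1)** Let $y_1,y_2,\dots$ be jointly Gaussian $N(0,I_d)$ vectors with cross-covariances $c_{ab}I_d$. Then $\mathbb E\bigotimes_aH_{j_a}(y_a)$ is a sum over the pairings of all legs in which no pair lies within one factor. A pair between factors $a$ and $b$ contributes $c_{ab}$ times a Kronecker delta. The joint cumulant is the same sum restricted to pairings that connect all the factors.

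**(H2)** The product $\langle A,H_j(y)\rangle\langle B,H_{j'}(y)\rangle$ is a sum over the partial matchings between the legs of $A$ and those of $B$. A matching with $c$ pairs contributes the corresponding contraction of $A\otimes B$, evaluated against $H_{j+j'-2c}(y)$.

**(H3)** Let $y$ be a descriptor of $x$, and put $(Pg)(x)=\mathbb E[g(y)\mid x]$. Then $PH_j=\rho^{j/2}H_j$. The same operator gives the conditional expectation of a function of $x$ given $y$.

These facts suggest where (3) comes from. Averaging $\rho^{-k/2}\sum_pH_k(y^i_p)$ over the sets estimates $\sum_\ell H_k(x_\ell)$. Each landmark contributes a nearly rank-one tensor. The other landmarks add variance about $n$ per entry, and sampling adds about $n/(m\rho^k)$. A spike can be found efficiently in a Gaussian tensor when the noise variance is below $d^{k/2}$ (see [17] for even $k$). This gives the two terms in (3). The proofs do not rely on this analogy.

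### 2.2 A network of moment tensors

Assume $R\ge n^\varepsilon$, and let $k_0$ be the least integer with $d^{k_0/2}\ge n^{1+\varepsilon}$. Then $k_0\ge3$ and $m\ge n^{1+\varepsilon}\eta^{k_0}$. Put
$$(\kappa,h)=\begin{cases}(k_0,\,1)&\text{if } d\ge n^{\varepsilon/4},\\ (4,\,\lceil k_0/4\rceil)&\text{otherwise,}\end{cases}\qquad k=\kappa h .$$
Thus $\kappa$ is bounded in terms of $\varepsilon$. In the second case $k\le k_0+3$ and $\eta^3\le n^{3\varepsilon/8}$. In both cases, therefore,
$$n^{2+2\varepsilon}\le d^k\le n^4,\qquad d^h\le n,\qquad m\ge n^{1+5\varepsilon/8}\eta^k.\tag{4}$$

There is a constant $\chi>0$ for which there exist $\kappa$-regular graphs of arbitrarily large girth and order $t$ such that every set $S$ of at most $t/2$ nodes has edge boundary $|\partial S|\ge\chi|S|$. Indeed, a random regular graph has this expansion with probability tending to one [20], and it exceeds any fixed girth with probability bounded away from zero [21]. Set
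$$F=\lceil32\kappa/\varepsilon\rceil,\qquad r=\lceil2F(F+2)/\chi\rceil .$$
Fix such a graph $G$ with girth greater than $2r+1$. We call its edges *links*, and take $G$ large enough to contain $F$ links at pairwise distance greater than $2r$. Its order $t$ is bounded in terms of $\varepsilon$.

To form the network, *cut* these $F$ links. Attach one end of each to a first new *root*, and the other end to a second root. The $2F$ nodes adjacent to the roots are the *ports*. Finally, replace every link, including those to the roots, by $h$ parallel *edges*. Each node then has $k$ legs, each root has $Fh$ legs, and there are $N=(\kappa t/2+F)h$ edges. The word "node" will never refer to a root.

Let $u$ and $v$ be descriptors from two different sets. From the remaining sets form disjoint batches $\mathcal B_w$ of size $M=\lfloor(m-2)/t\rfloor$, one for each node $w$, and put
$$Z_w=\frac1M\sum_{i\in\mathcal B_w}\sum_{p=1}^nH_k(y^i_p).$$
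Any two of these tensors have covariance $n\rho^k\mathcal C$, where $\mathcal C=\mathbb E[H_k(y)\otimes H_k(y)]$.

Let $\mathcal M$ be a collection of disjoint pairs of nodes, not necessarily adjacent. Place $H_{Fh}(u)$ and $H_{Fh}(v)$ at the roots, $n\rho^k\mathcal C$ on each pair in $\mathcal M$, and $Z_w$ at every other node $w$. Contracting all edges gives a number $V_{\mathcal M}$. The score is
$$\Psi(u,v)=(\rho d)^{-N}\sum_{\mathcal M}(-1)^{|\mathcal M|}\,V_{\mathcal M}.\tag{5}$$

**Algorithm 1** Synchronization by moment tensors

```
Input: the descriptors, ρ and ε
for each pair of sets (i, i') do
    form the tensors Z_w from the other sets
    match p in set i to p' in set i' whenever Ψ(y^i_p, y^i'_p') > 1/2
end for
Output: the resulting matchings
```

Each contraction has $d^N\le n^{\kappa t/2+F}$ terms. Entries of Hermite tensors are products of univariate Hermite polynomials, and entries of $\mathcal C$ are zero or products of factorials. The running time is therefore polynomial. The degree of $\Psi$ is at most $2N=O_\varepsilon(\log n/\log d)$.

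## 3 Analysis of the network algorithm

Condition on the permutations, and put
$$\zeta=d^{-\varepsilon/8},\qquad\alpha=d^{-1/2}/\zeta\le1,\qquad\beta=\eta/\zeta\ge1 .$$
By (4), $\zeta^k\ge n^{-\varepsilon/2}$ and $\zeta^h\le n^{-\varepsilon/(4\kappa)}$. Together with (2) and (4), this gives, for large $n$,
$$\alpha^k\le\frac1n,\qquad\frac{\beta^k}M\le\frac1n,\qquad\alpha\beta\le1,\qquad\alpha^h\ge\frac1n,\qquad\zeta^{Fh/8}\le\frac1n.\tag{6}$$

**Proposition 1.** *Let $q\le2\lceil\log n\rceil$ be a positive even integer. If $u$ and $v$ match, then $\|\Psi-1\|_q\le\zeta^{1/4}$. Otherwise $\|\Psi\|_q\le1/n$.*

**Proof.** We expand the $q$-th moment over $q$ copies of the network and bound each term.

*Step 1: configurations.* The averages in the $Z_w$ amount to choosing, independently for every node of every copy, a uniform set from its batch. Fix these choices. Split each sum over descriptors into the terms from the landmarks of $u$ and $v$, and the sum over the other $n'\in\{n-1,n-2\}$ landmarks. Apply the moment–cumulant formula to the latter sums.

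This divides the nodes and roots into *classes*. There is one class for each landmark of a root, and the remaining nodes form *blocks*. A block contributes $n'$ times a cumulant for a single landmark, which vanishes if the block has only one node.

Call a block *light* if it consists of two nodes from the same copy, and *heavy* otherwise. The alternating sum in (5) changes the coefficient of each light block from $n'$ to $n'-n$, which has absolute value at most $2$.

Now apply (H1) inside each class. A *configuration* records the classes, the pairing of the legs, and which copies of each node chose the same set. A pair of legs is a *twin pair* if it joins two copies of one root, or two copies of one node that chose the same set. Twin pairs contribute $1$, and all other pairs contribute $\rho$.

An edge is *intact* if its two legs are paired with each other, and *broken* otherwise. We also call the legs of a broken edge broken. Every edge between two different classes is broken.

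Edges and pairs form alternating cycles, and each cycle contributes a factor $d$. After division by $\rho d$ per edge, an intact edge contributes exactly $1$. A cycle with $\ell\ge2$ edges and $c$ twin pairs contributes
$$d^{1-\ell}\rho^{-c}\le d^{-\ell/2}\rho^{-c}=\zeta^\ell\alpha^{\ell-c}\beta^{c}.\tag{7}$$

A copy with no broken edges contributes the factor $1$, and such a copy is possible only if $u$ and $v$ match (see Step 4). By inclusion–exclusion, the moment to be bounded is therefore, in both cases, the sum over configurations with a broken edge in every copy.

*Step 2: the weight of a configuration.* Suppose that $T$ nodes have a leg in a twin pair. The required coincidences of sets have probability at most $M^{-T/2}$, and these nodes carry at most $kT/2$ twin pairs. By (6),
$$M^{-T/2}\beta^{kT/2}\le n^{-T/2}.$$
For a node $w$ with $b(w)$ broken legs, define
$$\omega(w)=\max\{n^{-1/2},\,\alpha^{b(w)/2}\}\le1.$$
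Split each factor $\alpha$ or $\beta$ in (7) equally between the two legs of its pair. It follows that a configuration has absolute weight at most
$$2^{qt}\;n^{\#\text{heavy blocks}}\;\zeta^{B}\beta^{f/2}\prod_w\omega(w),\tag{8}$$
where $B$ counts all broken edges and $f$ counts those at roots.

*Step 3: small heavy blocks.* Let $S$ be a non-empty set of at most $t/2$ nodes of $G$. If $|S|$ is less than the girth, then $S$ induces a forest, and $|\partial S|\ge(\kappa-2)|S|+2$. Otherwise $|\partial S|\ge2r\chi\ge2\kappa$. Hence $|\partial S|\ge\kappa$ always, and $|\partial S|\ge\min\{3\kappa-4,2\kappa\}$ if $|S|\ge3$.

Call a heavy block *small* if it has at most $t/2$ nodes in each copy. Each boundary link gives such a block $h$ broken legs. This includes cut links, since blocks contain no roots.

A heavy block either meets two copies or has at least three nodes in one copy. So a small one has at least $2k$ broken legs. When $\kappa=3$ we have $h=1$, and the bound of five improves to six because the broken legs of a class are paired among themselves.

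By (6) and $b(w)\le k$, we have $\omega(w)\le n^{-b(w)/(2k)}$. The nodes of a small heavy block therefore cancel its factor $n$ in (8).

*Step 4: one copy at a time.* Charge the factor $n$ of each remaining heavy block to a copy in which it has more than $t/2$ nodes. Each copy is charged at most once. Consider a copy with $B_c$ broken edges, $f_c$ of them at roots. We claim that its remaining factors in (8) have product at most $\zeta^{B_c/2}$. We also claim that $B_c\ge Fh/2$ if $u$ and $v$ do not match.

Suppose first that $B_c\ge F(F+1)h$. Since $f_c\le2Fh$ and $\beta^h\le n$, we get $n\beta^{f_c/2}\le n^{F+1}\le\zeta^{-B_c/2}$. Both claims follow.

Now suppose that $B_c<F(F+1)h$. Delete from $G$ the cut links and the links whose $h$ edges are all broken. At most $F(F+2)$ links are deleted. By expansion, the components with at most $t/2$ nodes contain at most $r<t/2$ nodes in total. The other nodes form one component, the *core*. It lies in a single class, and none of its nodes was used in Step 3.

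From each port, walk along uncut links without backtracking. By the girth condition, the walk meets the core within $r$ steps. Call the first core node on it the *anchor* of the port. Different ports have different anchors, since cut links are more than $2r$ apart and the girth exceeds $2r+1$.

Let a port have $f'\le h$ broken edges to its root. If the port is in the core, it is its own anchor. If not, the last link of its walk was deleted, so its anchor has at least $h$ broken legs. In either case $\omega(\text{anchor})\le\alpha^{f'/2}$, because $\alpha^h\ge1/n$. Since $\alpha\beta\le1$, the anchors cancel $\beta^{f_c/2}$. The remaining product is thus at most $\zeta^{B_c}$, times $n$ if the copy was charged.

Finally, suppose that the copy was charged or that $u$ and $v$ do not match. Then some root lies outside the class of the core. All $F$ anchors of that root have at least $h$ broken legs, so $B_c\ge Fh/2$. By (6), $n\zeta^{B_c/2}\le1$. This proves both claims.

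*Step 5: summation.* There are at most $(qt+2)^{qt}$ choices of classes and $q^{qt}$ patterns of coinciding sets. Given the numbers $B_c$, there are at most $(2qN^2)^{\sum_cB_c}$ ways to choose the broken edges and pair their legs. Let $B_0=1$ if $u$ and $v$ match, and $B_0=\lceil Fh/2\rceil$ otherwise. The required $L^q$ norm is at most
$$\big(2q(qt+2)\big)^t\sum_{B\ge B_0}\big(2qN^2\zeta^{1/2}\big)^B .$$
Here $q$ and $N$ are $O_\varepsilon(\log n)$, and $t$ is bounded. If $C$ in (2) is large enough, this expression is at most $\zeta^{B_0/4}$. The last inequality in (6) finishes the proof. ∎

**Proof of Theorem 1.** Take $q=2\lceil\log n\rceil$. By Markov's inequality, a given pair is misclassified with probability at most $(2\zeta^{1/4})^q=n^{-\omega(1)}$. There are at most $m^2n^2=n^{O_\varepsilon(1)}$ pairs, so a union bound gives exact recovery. Taking $q=2$ gives $\mathbb E(\Psi-\xi)^2\le\zeta^{1/2}/n+1/n^2$. ∎

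## 4 Analysis of low-degree estimators

Assume $R\le n^{-\varepsilon}$ and put $L=\lfloor d^{\varepsilon/50}\rfloor$. Let $u=y^1_1$ and $v=y^2_1$. Write $\mathbb E_1$ and $\mathbb E_0$ for expectation given $\xi=1$ and $\xi=0$. For large $n$ we have $\rho\le1/2$. All implied constants in this section are absolute.

**Proposition 2.** *Every polynomial $f$ of degree at most $L$ satisfies*
$$|\mathbb E_1f|\le\big(1+O(d^{-\varepsilon/6})\big)\,(\mathbb E_0f^2)^{1/2}.$$

**Proof.** Averaging $f$ over the permutations within each set that fix $u$ and $v$ preserves $\mathbb E_1f$ and does not increase $\mathbb E_0f^2$. So we may assume that $f$ is invariant under these permutations. We construct a random variable $U$, close to $1$ in $L^2$, such that $\mathbb E_1f=\mathbb E_0[Uf]$ for every such $f$. The proposition then follows from the Cauchy–Schwarz inequality.

We may take $u$ to describe landmark 1. Then $v$ describes landmark 1 under $\mathbb E_1$, and landmark 2 under $\mathbb E_0$.

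*Step 1: a generating function.* Let $T_{i,j}$ be the sum of $H_j(y)$ over the descriptors $y$ of set $i$ other than $u$ and $v$. Invariant polynomials are generated by power sums. Hence $f$ is a polynomial in $u$, $v$ and the $T_{i,j}$ of weighted degree at most $L$, where $T_{i,j}$ has weight $j$. It is therefore a linear combination of the coefficients of weight at most $L$ in the formal power series
$$\mathcal E=\exp\Big(\langle s,u\rangle+\langle s',v\rangle+\sum_{i=1}^m\sum_{j=1}^L\langle\theta_{i,j},T_{i,j}\rangle\Big).$$
Here $s,s'$ have weight $1$ and $\theta_{i,j}$ has weight $j$. All identities below are taken modulo terms of weight greater than $L$. It suffices to arrange that $\mathbb E_1\mathcal E=\mathbb E_0[U\mathcal E]$.

Put $\theta_i(y)=\sum_j\langle\theta_{i,j},H_j(y)\rangle$, and define symmetric tensors $\varphi_{i,j}$ by
$$\frac{e^{\theta_i(y)}}{\mathbb E e^{\theta_i(y)}}=1+\varphi_i(y),\qquad\varphi_i(y)=\sum_{j=1}^L\langle\varphi_{i,j},H_j(y)\rangle .$$
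Every term of $\varphi_{i,j}$ has weight at least $j$. Define the following functions of $x\sim N(0,I_d)$:
$$\Pi=\prod_{i=1}^m(1+P\varphi_i),\qquad A=\frac{e^{\sqrt\rho\langle s,x\rangle-\rho|s|^2/2}}{1+P\varphi_1},\qquad A'=\frac{e^{\sqrt\rho\langle s',x\rangle-\rho|s'|^2/2}}{1+P\varphi_2}.$$
The series $\mathcal E$ factors over landmarks, and the descriptors of a landmark are independent given its position. The factors of landmarks $3,\dots,n$ and all normalizing constants cancel in the ratio
$$W:=\frac{\mathbb E_1\mathcal E}{\mathbb E_0\mathcal E}=\frac{\mathbb E[AA'\Pi]\;\mathbb E[\Pi]}{\mathbb E[A\Pi]\;\mathbb E[A'\Pi]}.\tag{9}$$

*Step 2: a norm on diagrams.* A *diagram* has vertices, each with at least one leg. Some legs are joined in pairs to form edges, and the others are open. Each vertex carries one of the following labels:

- $s$ or $s'$, in which case it has one leg;
- a specified set, namely $1$, $2$, or a symbol $i$;
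- a summation index, which several vertices may share.

To evaluate a diagram, place $s$, $s'$ or $\varphi_{\text{label},j}$ at each vertex, where $j$ is its number of legs. Contract the edges, multiply by $\rho$ for each edge, and sum each summation index independently over $\{1,\dots,m\}$. Diagrams with more than $L$ legs in total are discarded. For a formal linear combination of diagrams, define
$$\Big\|\sum_\Gamma c_\Gamma\Gamma\Big\|_\lambda=\sum_\Gamma|c_\Gamma|\,L^{-2\,\#\text{edges}(\Gamma)}\,\lambda^{\#\text{vertices}(\Gamma)}.$$
Symmetrizing the open legs does not increase this norm. We take $\lambda=c_0/L^2$, with $c_0>0$ a small absolute constant.

A combination $X$ represents the function $\sum_j\rho^{j/2}\langle X_j,H_j(x)\rangle$, where $X_j$ collects its diagrams with $j$ open legs. By (H2), multiplying two such functions joins open legs, and each new edge receives exactly its factor $\rho$. There are at most $L^{2c}/c!$ ways to create $c$ edges, so
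$$\|XX'\|_\lambda\le e\,\|X\|_\lambda\|X'\|_\lambda.\tag{10}$$

Suppose that $X$ has small norm and no constant term. By (10), the functions $e^X$, $\log(1+X)$ and $(1+X)^{-1}$ equal their linear Taylor polynomials up to remainders of norm $O(\|X\|_\lambda^2)$. Every diagram in these remainders has at least two vertices.

Two further operations do not increase the norm. Taking the expectation over $x$ keeps only the diagrams without open legs. If every diagram contains the label $i$, then summing over $i$ just turns that label into a summation index.

Now $\|P\varphi_i\|_\lambda=L\lambda$ and $\Pi=\exp\sum_i\log(1+P\varphi_i)$. So $\Pi$, $A$ and $A'$ differ from $1$ by $O(L\lambda)$ in norm. By (9), $W$ is a combination of diagrams without open legs, it has constant term $1$, and
$$\|W\|_\lambda\le2.\tag{11}$$

*Step 3: the response of another landmark.* Let $y^1,\dots,y^m$ be the descriptors of one of the landmarks $3,\dots,n$. Write $\widetilde{\mathbb E}$ for expectation tilted by its factor in $\mathcal E$, that is, by $\prod_i(1+\varphi_i(y^i))/\mathbb E\Pi$. By (H3), the tilted density of $y^i$ with respect to the standard Gaussian law is
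$$(1+\varphi_i)\,PK_i,\qquad\text{where}\quad K_i=\frac{\Pi}{(1+P\varphi_i)\,\mathbb E\Pi}.$$
By Step 2, $K_i=1+\sum_{i'}P\varphi_{i'}-P\varphi_i$ up to a remainder of norm $O(L^2\lambda^2)$. Also,
$$PK_i=\sum_j\rho^j\langle K_{i,j},H_j\rangle.$$
Thus each open leg of $PK_i$ carries a full factor $\rho$, which supplies the factor for any edge created on multiplying by $\varphi_i$. The count in (10) applies to this product too.

Let $Q_j=(1-\rho^j)I_m+\rho^j\mathbf 1\mathbf 1^\top$. Reading off the $j$-th Hermite coefficient of the density gives
$$\frac{\widetilde{\mathbb E}H_j(y^i)}{j!}=\sum_{i'}(Q_j)_{ii'}\,\varphi_{i',j}+X_{i,j}+\rho^jX'_j .$$
Here $X_{i,j}$ and $X'_j$ have norm $O(L^2\lambda^2)$, and all their diagrams have at least two vertices. Every diagram of $X_{i,j}$ contains the label $i$, and none of $X'_j$ does. The factor $\rho^j$ is present because diagrams without the label $i$ come only from $\rho^jK_{i,j}$.

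Put $\mu_j=\rho^j/(1+(m-1)\rho^j)$. Then $\mu_j\le1/m$ and $Q_j^{-1}=(I_m-\mu_j\mathbf 1\mathbf 1^\top)/(1-\rho^j)$. Define
$$g_{i,j}=\frac1{j!}\sum_{i'}(Q_j^{-1})_{ii'}H_j(y^{i'}),\qquad\psi_{i,j}=\widetilde{\mathbb E}\,g_{i,j}.$$
We obtain $\psi_{i,j}=\varphi_{i,j}+\mathcal N_{i,j}(\varphi)$, where
$$\mathcal N_{i,j}=\frac{X_{i,j}-\mu_j\sum_{i'}X_{i',j}}{1-\rho^j}+\mu_jX'_j .$$
Let $\|\cdot\|^*_\lambda$ be the norm in which diagrams without the label $i$ are counted $m$ times. Since $\mu_j\le1/m$, for small $c_0$ we have
$$\|\mathcal N_{i,j}\|^*_\lambda=O(L^2\lambda^2)\le\lambda/2.\tag{12}$$

*Step 4: inversion.* Suppose that $\Phi_{i,j}$ are combinations of diagrams in the variables $\psi$, with $j$ symmetrized open legs and $\|\Phi_{i,j}\|^*_{\lambda/2}\le\lambda$. Substituting them for the $\varphi_{i,j}$ in any combination $X$ gives
$$\|X\circ\Phi\|_{\lambda/2}\le\|X\|_\lambda,\qquad\|X\circ\Phi\|^*_{\lambda/2}\le\|X\|^*_\lambda.\tag{13}$$

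To see this, note that edge counts add, and that each vertex of weight $\lambda$ is replaced by total weight at most $\lambda$. Every leg of an inserted diagram ends at a vertex, so no closed loop, and hence no factor $d$, can arise. A summation index may disappear, leaving a factor $m$. But this requires replacing one of its vertices by a diagram without that label, which the starred norm has already counted $m$ times. The same argument covers the disappearance of the label $i$.

Start from $\Phi^{(0)}=0$ and iterate $\Phi^{(a+1)}=\psi-\mathcal N\circ\Phi^{(a)}$. By (12) and (13), every iterate satisfies $\|\Phi^{(a)}_{i,j}\|^*_{\lambda/2}\le\lambda$. The diagrams of $\mathcal N$ have at least two vertices, so by induction $\Phi^{(a)}(\psi)$ agrees with $\varphi$ through ordinary degree $a$ in $\theta$. Hence $\Phi^{(L)}(\psi)=\varphi$. Substituting into $W$ and using (11) and (13), we get
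$$W=1+\sum_\Gamma c_\Gamma\,\Gamma(\psi,s,s'),\qquad\sum_\Gamma|c_\Gamma|\Big(\frac{c_0}{2L^3}\Big)^{Y(\Gamma)}\le2.\tag{14}$$
The sums are over non-empty diagrams without open legs, and $Y(\Gamma)\ge2$ is the total number of legs. We used that such a diagram has $Y/2$ edges and at most $Y$ vertices.

*Step 5: the certificate.* Let $\Gamma$ have $a$ vertices labelled $s$, $a'$ labelled $s'$, and $\nu$ others. Let $z_u,z_v$ be the noise vectors of $u,v$. Define a random variable $U_\Gamma$ by evaluating $\Gamma$ with the following changes.

- Replace $s^{\otimes a}$ by $(1-\rho)^{-a/2}H_a(z_u)$, and $s'^{\otimes a'}$ by $(1-\rho)^{-a'/2}H_{a'}(z_v)$.
- Assign distinct landmarks from $\{3,\dots,n\}$ to the other $\nu$ vertices, and replace each $\psi_{i,j}$ by the $g_{i,j}$ of its landmark.
- Average over all such assignments.

The vector $z_u$ enters $\mathcal E$ only through $e^{\sqrt{1-\rho}\langle s,z_u\rangle}$. Under this tilt, $(1-\rho)^{-a/2}H_a(z_u)$ has mean $s^{\otimes a}$, and likewise for $z_v$. Since the landmarks are independent,
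$$\mathbb E_0[U_\Gamma\mathcal E]=\Gamma(\psi,s,s')\;\mathbb E_0\mathcal E .$$
By (9) and (14), the variable $U=1+\sum_\Gamma c_\Gamma U_\Gamma$ satisfies $\mathbb E_0[U\mathcal E]=\mathbb E_1\mathcal E$.

*Step 6: its norm.* The $g_{i,j}$ have mean zero, so two assignments are orthogonal unless they use the same landmarks. Averaging over assignments therefore multiplies the second moment by at most $\binom{n-2}{\nu}^{-1}\le(2L/n)^\nu$.

Now fix one assignment. The contraction along the edges, with its factors $\rho$, is a tensor of squared norm $(\rho^2d)^{Y/2}=\eta^{-Y}$. By (H1), the covariance of $(g_{i,j})_{i\le m}$ is at most $Q_j^{-1}\otimes I$ in the positive semidefinite order, and $\|Q_j^{-1}\|\le2$. The remaining contributions to the second moment are bounded as follows.

- The vertices labelled $s$ or $s'$ contribute at most $(2L)^{a+a'}$.
- A vertex labelled $1$ or $2$ contributes at most $2$.
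- A summation index on a single vertex with $j$ legs contributes $\mathbf 1^\top Q_j^{-1}\mathbf 1\le\min\{m,\rho^{-j}\}$.
- A summation index on $b\ge2$ vertices contributes at most $2^bm$.

Put $\bar\eta=\eta d^{-\varepsilon/3}\ge1$. We claim that
$$\min\{m,\rho^{-j}\}\le n\bar\eta^{\,j}\quad\text{for all } j\ge1,\qquad\text{and}\qquad m\le n^2\bar\eta^{\,2}.\tag{15}$$
Since $\rho^{-1}=\eta\sqrt d$, the assumption on $R$ says that $\min\{m,\rho^{-j}\}\le n^{1-\varepsilon}\eta^j$. Let $J=\lceil2\log n/\log d\rceil\ge2$. Then $d^J\le n^3$, which gives the first inequality for $j\le J$. Since $d^{J/2}\ge n$, the minimum at $j=J$ must be $m$, so $m\le n\bar\eta^{\,J}$. This gives the first inequality for $j>J$. It also gives the second, because $\bar\eta^{\,J-2}\le d^{(J-2)/2}\le n$.

By (15), the factors $1/n$ per vertex and $1/\bar\eta$ per leg pay for every summation index. Consequently
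$$\mathbb E_0U_\Gamma^2\le\big(4Ld^{-\varepsilon/3}\big)^{Y(\Gamma)}.$$
The triangle inequality, (14) and $L\le d^{\varepsilon/50}$ now yield
$$\|U-1\|_2\le2\max_{Y\ge2}\Big(\frac{4L^{7/2}d^{-\varepsilon/6}}{c_0}\Big)^Y=O(d^{-\varepsilon/6}).\qquad∎$$

**Proof of Theorem 2.** We have $\mathbb E[f\xi]=\mathbb E_1f/n$ and $\mathbb Ef^2\ge(1-1/n)\,\mathbb E_0f^2$. For $f\ne0$,
$$\mathbb E(f-\xi)^2\ge\frac1n-\frac{(\mathbb E[f\xi])^2}{\mathbb Ef^2},$$
and Proposition 2 bounds the last term by $(1+O(d^{-\varepsilon/6}))/n^2$. The case $f=0$ is immediate. ∎

The lower bound also applies to clustering a balanced Gaussian mixture with more components than dimensions. Shuffle all $mn$ descriptors together, and let $\xi$ indicate that the first two share a landmark. This event has probability at most $1/n$. With probability at least $1/3$, the two come from different sets and different landmarks. Conditioned on these two events, the data are random rearrangements of samples from $\mathbb E_1$ and $\mathbb E_0$, respectively. Averaging $f$ over the rearrangement and applying Proposition 2 gives $\mathbb E(f-\xi)^2\ge\mathbb E\xi-4/n^2$ for large $n$, under the hypotheses of Theorem 2.

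## 5 Conclusions

For Gaussian descriptors in the range (2), the quantity $R$ determines, up to factors $n^{\varepsilon}$, when low-degree polynomials can solve multi-way matching. For $d=n^\delta$ with $2/\delta$ not an integer, the spectral condition $\eta^2<m/n$ becomes $\eta^k<m/n$, where $k$ is the first order with $d^{k/2}>n$. The required number of sets thus jumps by a factor of $\eta$ each time the dimension falls through one of the values $n^{2/3},n^{2/4},n^{2/5},\dots$

Theorem 2 is unconditional for low-degree polynomials, but it is only evidence of hardness for general algorithms. The running time in Theorem 1 has a large exponent that depends on $\varepsilon$, and we do not propose the algorithm as a practical method. Finding a fast algorithm with the same threshold, and resolving the critical dimensions $d\approx n^{2/k}$, remain open.
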